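\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S_0}
\newcommand{\cH}{\mathcal H_0}
\newcommand{\hS}{\widehat S}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\swap}{swap}

\title{\bf Knockoff Inference after a Private Data Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing differentially private knockoff procedures generate knockoffs from the raw data and add noise afterwards. We ask whether the order can be reversed, so that an analyst who knows the covariate distribution obtains model-free false discovery rate (FDR) control from a general-purpose private release. In general the cost is exponential. With $p$ binary covariates, every private release needs order $2^{p/2}$ records for some design on which $O(\log p)$ records suffice if knockoffs come first. For coordinatewise noise, we characterize when knockoffs can be generated after the release, and construct them with exact finite-sample FDR control. For Ising covariates of even degree $d$, the optimal sample size over all noninteractive locally private releases is of order $p^{1+d/2}$, although order $p\log p$ suffices to estimate the relevant set. For continuous covariates, Gaussian noise can rule out all nontrivial knockoffs and slow the detection rate from $n^{-1/2}$ to $n^{-\Theta(1/\log\log n)}$, while Laplace noise preserves both.
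\end{abstract}

\section{Introduction}

Many studies record a response $Y$ and covariates $X=(X_1,\dots,X_p)^T$ in order to learn which covariates matter. Call $j$ null if $Y\indep X_j\mid X_{-j}$. Let $\cH$ be the set of nulls, $\cS$ its complement, and $s=|\cS|$. The false discovery rate of a selected set $\hS$ is
\[
\mathrm{FDR}=\E\,\frac{|\hS\cap\cH|}{1\vee|\hS|}.
\]
If the law $P$ of $X$ is known, the model-X knockoff filter \citep{BC,CFJL} keeps the FDR below a target $q$ in finite samples, whatever the law of $Y$ given $X$.

When the records are sensitive, the analyst may never see them. A curator publishes a differentially private object \citep{DMNS}, such as noisy records, a table or synthetic data, and all later analysis is post-processing. One release is meant to serve many analysts, and the curator need not have their covariate models.

Private FDR control goes back to \citet{DSZ}. Recent work treats private $e$-values \citep{KGX} and minimax support recovery \citep{GC}. Private knockoff procedures were developed by \citet{PX} for fixed designs, and by \citet{CFG} and \citet{TJ} for model-X designs. \citet{CFG} attach a knockoff to each raw row and privatize the knockoff statistics. They set aside adding noise to the data as inefficient. \citet{TJ} privatize the data matrix, but with the knockoff columns already appended. All three procedures generate knockoffs before adding any noise.

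This raises a question: \emph{can knockoff inference be done after the release, and at what cost?} Treating noisy covariates as the true ones tests the wrong hypotheses, since a noisy null covariate carries information about the relevant covariates correlated with it. \citet{Wang} generate knockoffs from error-prone covariates, and their simulations show FDR inflation in some settings. \citet{Miles} test a treatment effect with a mismeasured confounder under restrictions on the propensity model. We know of no earlier result on the existence or the cost of exact model-free selection from a private release.

In this paper we give four answers. The sample sizes are for fixed sparsity and privacy level.
\begin{enumerate}
\item For every private release there is a binary design on which model-free selection needs order $2^{p/2}$ records. This is tight up to a factor $\sqrt{\log p}$. On the same design, the procedure of \citet{CFG} needs $O(\log p)$ records.
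\item Nontrivial knockoffs can be generated from noisy records if and only if a linear moment equation has a nontrivial bounded solution. Such solutions yield exact finite-sample FDR control.
\item For Ising designs of even degree $d$, the optimal sample size under noninteractive local privacy is of order $p^{1+d/2}$. Our procedure attains it.
\item With a continuous covariate and Gaussian noise, the answer depends on the analytic continuation of a conditional mean. Two nearly identical designs have detection rates $n^{-1/2}$ and $n^{-\Theta(1/\log\log n)}$.
\end{enumerate}
The sample size and detection lower bounds apply to every rule with model-free FDR control, whether or not it uses knockoffs.

Section \ref{s:pre} gives the background, and Section \ref{s:gen} treats arbitrary releases. Section \ref{s:post} develops post-release knockoffs, and Section \ref{s:cost} determines their cost. Section \ref{s:disc} discusses what remains open. Proofs are in the Supplement.

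\subsection{Notation}
We write $[p]=\{1,\dots,p\}$, $x_A$ for a subvector, and $x^A=\prod_{k\in A}x_k$. The degree of a function on $\{\pm1\}^p$ is that of its multilinear expansion. We put $\sgn(0)=1$ and $m_j(x)=\E[X_j\mid X_{-j}=x_{-j}]$. Total variation distance is $\TV$, chi-square divergence is $\chi^2$, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ may change between lines. Throughout, $q<1/2$, and the $n$ records are i.i.d.

\section{Preliminaries}\label{s:pre}

\subsection{Differential Privacy}
A mechanism $\mathcal M$ is $\mu$-Gaussian differentially private ($\mu$-GDP) if, for datasets $D,D'$ that differ in one record, testing $\mathcal M(D)$ against $\mathcal M(D')$ is at every level at least as hard as testing $N(0,1)$ against $N(\mu,1)$. We use two facts from \citet{DRS}. Adding $N(0,\Delta^2I/\mu^2)$ to a statistic of $\ell_2$ sensitivity $\Delta$ is $\mu$-GDP. Also, by their Corollary B.6 at R\'enyi order two, $\mu$-GDP implies
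\begin{equation}\label{chi}
\chi^2\big(\mathcal M(D)\,\|\,\mathcal M(D')\big)\le\gamma^2:=e^{\mu^2}-1 .
\end{equation}

A release is \emph{local} if each record is passed independently through a $\mu$-GDP channel fixed in advance. The main example, for records in $[-1,1]^{p+1}$, is \emph{input perturbation}:
\begin{equation}\label{input}
Z=X+\tau\xi,\qquad Y^*=Y+\tau_0\xi_0,\qquad \tau=\sqrt{8p}/\mu,\qquad \tau_0=\sqrt8/\mu,
\end{equation}
where $(\xi,\xi_0)$ is standard normal. For $\pm1$ variables we have $\E[\sgn Z_k\mid X]=\rho X_k$ and $\E[\sgn Y^*\mid Y]=\rho_0Y$, where $\rho=2\Phi(1/\tau)-1$ and $\rho_0=2\Phi(1/\tau_0)-1$.

\subsection{The Knockoff Filter}
Let $[\mathbf U,\widetilde{\mathbf U}]$ be an $n\times2p$ matrix and $\mathbf y$ a response vector. Statistics $W_1,\dots,W_p$ have the \emph{flip-sign property} if $\swap(j)$, which exchanges the $j$th columns of $\mathbf U$ and $\widetilde{\mathbf U}$, negates $W_j$ and fixes the others. The filter selects $\hS=\{j:W_j\ge\hat t\}$, where
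\begin{equation}\label{filter}
\hat t=\min\Big\{t\in\{|W_1|,\dots,|W_p|\}\setminus\{0\}:\ \frac{1+\#\{j:W_j\le-t\}}{1\vee\#\{j:W_j\ge t\}}\le q\Big\}
\end{equation}
and $\min\emptyset=\infty$. Suppose that the law of $([\mathbf U,\widetilde{\mathbf U}],\mathbf y)$ is invariant under $\swap(j)$ for every $j$ in a set $\mathcal H$. Then Lemma 3.3 and Theorem 3.4 of \citet{CFJL}, whose proofs use only this invariance, give
\begin{equation}\label{kf}
\E\big[|\hS\cap\mathcal H|/(1\vee|\hS|)\big]\le q .
\end{equation}

\subsection{Selection from a Release}
A selection rule is a randomized function of the release. It may depend on the design $P$ and on the mechanism. It is \emph{valid} if $\mathrm{FDR}\le q$ for every law of $Y$ given $X$. We measure power under the model
\begin{equation}\label{lin}
Y\in\{\pm1\},\qquad \E[Y\mid X]=\beta^TX,\qquad \|\beta\|_1\le1/2,
\end{equation}
and write $a=\min_{j\in\cS}|\beta_j|$. Each lower bound imitates \eqref{lin} by a response that depends on different variables.

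\begin{lemma}\label{l:imit}
Suppose that two response laws have disjoint relevant sets, and let $Q,Q'$ be the corresponding laws of the release. Every valid rule satisfies $Q(\hS\ne\emptyset)\le2q+\TV(Q,Q')$.
\end{lemma}

\section{Arbitrary Private Releases}\label{s:gen}

Write $X=(T,V)$, with $T\in\{\pm1\}^s$ and $V$ uniform on $\{\pm1\}^{p-s}$. For a map $\sigma:\{\pm1\}^{p-s}\to\{\pm1\}^s$, let $P_\sigma$ be the design in which, given $V$, the $T_j$ are independent with means $\sigma_j(V)/2$. This is a stratified experiment with known assignment probabilities in $\{1/4,3/4\}$.

\begin{theorem}\label{t:gen}
\begin{enumerate}
\item[(a)] Let $\beta$ in \eqref{lin} have support $[s]$, and let $n\le2^{(p-s)/2}$. For every $\mu$-GDP mechanism there is a $\sigma$ such that every rule that is valid for $P_\sigma$ satisfies
\[
\PP(\hS\ne\emptyset)\le2q+3\gamma\,n\,2^{-(p-s)/2}.
\]
\item[(b)] There is a single $\mu$-GDP mechanism with the following property. For every design on $\{\pm1\}^p$ and every $\eta\in(0,q]$, some valid rule selects, with probability at least $1-\eta$, all $j$ with
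\[
\big|\E[(X_j-m_j(X))\sgn Y]\big|\ge C\Big(\frac1{\sqrt n}+\frac{2^{p/2}}{\mu n}\Big)\sqrt{\log(2p/\eta)}.
\]
Here $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

Under $P_\sigma$ the expectation in (b) equals $3\beta_j/4$. For fixed $s,\beta,\mu$, the two parts therefore agree up to a factor $\sqrt{\log p}$ in $n$. Part (a) covers every $\mu$-GDP synthetic data generator, including those that try to learn $P$ from the sample.

A curator who knows $P_\sigma$ does far better. Keeping $V$ and resampling $T$ gives knockoffs. The statistics $n^{-1}\sum_i(X_{ij}-\widetilde X_{ij})Y_i$ have sensitivity $4/n$ and means $3\beta_j/4$. For fixed $s\ge1/q$ and fixed positive coefficients, Theorem 3 of \citet{CFG} then gives power tending to one once $n\ge C\log p$.

The proof of (a) uses random signs, as do hardness results for conditional independence testing with an \emph{unknown} design \citep{SP,NBW}. Here the analyst knows $\sigma$. Using that knowledge requires knowing which strata were sampled, and a private release retains too little of this information.

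\section{Post-Release Knockoff Inference}\label{s:post}

We now suppose that the analyst sees i.i.d.\ copies of $(Z,Y^*)$, where $Z-X-Y-Y^*$ is a Markov chain and the law of $(X,Z)$ is known.

\begin{definition}
A pair $(U,\widetilde U)\in\mathbb R^{2p}$, generated from $Z$ and independent randomness, is a pair of \emph{post-release knockoffs} if, for every $j$,
\begin{equation}\label{swap}
\big((U,\widetilde U)_{\swap(j)},X_{-j}\big)\overset d=\big((U,\widetilde U),X_{-j}\big).
\end{equation}
It is \emph{trivial at $j$} if \eqref{swap} holds with $X$ in place of $X_{-j}$.
\end{definition}

Ordinary knockoffs are the case $U=Z=X$. We do not require $U=Z$, so the analyst may replace the original columns too.

\begin{definition}
A bounded function $h$ is \emph{balancing for $j$} if $\E[h(Z)\mid X_{-j}]=0$. It is \emph{informative} if $\E[h(Z)\mid X]$ is not almost surely zero.
\end{definition}

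This equation removes an unknown function of latent variables, in the spirit of conditional scores \citep{SC} and functional differencing \citep{Bon}. Algorithm \ref{alg} turns its solutions into jointly valid knockoffs. It assumes \emph{coordinatewise noise}: given $X$, the $Z_k$ are independent and the law of $Z_k$ depends only on $X_k$.

\begin{algorithm}[t]
\caption{Knockoff Inference from Noisy Records}\label{alg}
\begin{algorithmic}[1]
\Require Rows $(Z_i,Y_i^*)$ and level $q$; for each $j$, a set $B_j\ni j$ and a balancing function $h_j$ of $Z_{B_j}$ with $|h_j|\le1$; a partition of $[p]$ into $\kappa$ classes such that the sets $B_j$ within each class are disjoint.
\State For each row $i$, choose a class uniformly. For $j$ in that class, draw independent signs $\epsilon_{ij}$ with means $h_j(Z_i)$. Set the other $\epsilon_{ij}$ to zero.
\State Split the rows into halves $I_1,I_2$. From $I_1$, compute any pilot $\hat\theta\in\{-1,0,1\}^p$. The default is $\hat\theta_j=\sgn\big(\sum_{i\in I_1}\epsilon_{ij}\sgn Y_i^*\big)$.
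\State Set $W_j=\hat\theta_j\,|I_2|^{-1}\sum_{i\in I_2}\epsilon_{ij}\sgn Y_i^*$.
\Ensure The set $\hS$ selected by the filter \eqref{filter}.
\end{algorithmic}
\end{algorithm}

If the $B_j$ are the closed neighborhoods in a graph of maximum degree $d$, greedy coloring gives $\kappa\le d^2+1$, whatever $p$ is. Assigning different rows to different color classes follows \citet{HJ}. The algorithm is post-processing, so it spends no privacy budget.

\subsection{Exact Finite-Sample FDR Control}

\begin{theorem}\label{t:fdr}
\begin{enumerate}
\item[(a)] Generate post-release knockoffs independently for each row, and let $\mathcal T$ be the set of indices at which they are trivial. For any flip-sign statistics and any response law, \eqref{kf} holds with $\mathcal H=\cH\cup\mathcal T$. In particular, $\mathrm{FDR}\le q$.
\item[(b)] Post-release knockoffs that are nontrivial at $j$ exist if and only if $j$ has an informative balancing function.
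\item[(c)] In Algorithm \ref{alg}, $(\epsilon,-\epsilon)$ is a pair of post-release knockoffs, and the output is valid.
\end{enumerate}
\end{theorem}

Part (a) explains the word trivial: the filter treats a variable in $\mathcal T$ as a null, however strong its effect.

\subsection{Power Analysis}

\begin{theorem}\label{t:pow}
Let $w_j=\kappa^{-1}\E[h_j(Z)\sgn Y^*]$ and $\eta\in(0,1)$. If $s\ge1/q$ and $\min_{j\in\cS}|w_j|\ge C\sqrt{\log(2p/\eta)/n}$ for an absolute constant $C$, then Algorithm \ref{alg} with the default pilot satisfies $\PP(\cS\subset\hS)\ge1-\eta$.
\end{theorem}

\begin{example}[Laplace noise]\label{e:lap}
Let $X\in[-1,1]^p$, and add Laplace noise of scale $\lambda$ to each coordinate. This is $(2p/\lambda)$-differentially private, so it meets any given GDP level for large $\lambda$. Suppose that $m_j$ is the restriction of a $C^{2d}$ function of the $d$ coordinates in $B_j\setminus\{j\}$. Multiply $x_j-m_j(x)$ by a smooth, compactly supported function of $x_{B_j}$ that equals one on the cube, and call the product $H$. For Laplace noise $\zeta$ and compactly supported $f\in C^2$, we have $\E(f-\lambda^2f'')(x+\zeta)=f(x)$. Hence
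\[
h=\prod_{k\in B_j}(1-\lambda^2\partial_k^2)H
\]
is bounded and satisfies $\E[h(Z)\mid X]=X_j-m_j(X)$. It is therefore balancing.
\end{example}

\begin{example}[Gaussian measurement error]
Let $(X,Z)$ be jointly Gaussian. Put $U=\E[X\mid Z]$, and let $\widetilde U$ be an ordinary knockoff of $U$. Then \eqref{swap} holds, because $X_{-j}=U_{-j}+(X-U)_{-j}$ and $X-U$ is independent of $(U,\widetilde U)$. This is a knockoff form of the invariance law of \citet{LY}. Since $X$ is unbounded, the example makes no privacy claim.
\end{example}

\section{The Cost of Releasing First}\label{s:cost}

\subsection{Ising Covariates}

\begin{condition}\label{c1}
$P(x)\propto\exp\big(\sum_jb_jx_j+\sum_{j\sim k}J_{jk}x_jx_k\big)$ on $\{\pm1\}^p$, where the second sum is over the edges of a graph of maximum degree $d\ge1$, and all $|b_j|,|J_{jk}|\le M$.
\end{condition}

\begin{condition}\label{c2}
The sites in $\cS$ have degree $d$ and pairwise graph distance at least three. Also, $|b_j|,|J_{jk}|\ge1/M$ for $j\in\cS$ and $k\sim j$.
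\end{condition}

\begin{theorem}\label{t:ising}
Assume \eqref{lin} and Condition \ref{c1}. There are constants $c,C$, depending only on $(d,M,\mu)$, such that the following hold.
\begin{enumerate}
\item[(a)] Assume Condition \ref{c2}, $\|\beta\|_1\le c$ and $p\ge C$. For every local $\mu$-GDP release, there is a relabeling of the coordinates under which every valid rule satisfies
\[
\PP(\hS\ne\emptyset)\le2q+C\|\beta\|_1\sqrt{n/p^{\lfloor d/2\rfloor+1}}.
\]
For input perturbation \eqref{input}, this holds under every labeling.
\item[(b)] Under \eqref{input}, for each $\eta\in(0,1)$ there are balancing functions and a pilot, not depending on $\beta$, such that Algorithm \ref{alg} satisfies $\PP(\hS=\cS)\ge1-\eta$ whenever $s\ge1/q$ and
\[
n\ge Ca^{-2}p^{\lceil d/2\rceil+1}\log(s/\eta).
\]
The pilot alone recovers $\cS$ with probability at least $1-\eta$ once $n\ge Ca^{-2}p\log(p/\eta)$.
\end{enumerate}
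\end{theorem}

For even $d$, fixed $s\ge1/q$ and coefficients of size $a$, the optimal sample size is thus
\[
n\asymp p^{1+d/2}/a^2 ,
\]
with no logarithmic gap. It is $p^2/a^2$ for a Markov chain and $p^3/a^2$ for the square lattice. No local mechanism that must serve all labelings improves on input perturbation.

The extra power of $p$ is the price of validity. The pilot finds $\cS$ with order $p\log p/a^2$ records, but it relies on linearity. At that sample size the release cannot exclude a nonlinear response driven by variables near $\cS$. The price disappears if knockoffs come first. Each participant can draw $\epsilon$ from the raw record, using $h_j=(x_j-m_j)/2$, and release $\sgn(\epsilon+\tau\xi)$. This preserves \eqref{swap} and multiplies $w_j$ by $\rho\asymp p^{-1/2}$, so the proof of Theorem \ref{t:pow} gives order $p\log p/a^2$.

The exponent comes from the following algebraic fact. Let $N_j$ be the set of neighbors of $j$, and $B_j=N_j\cup\{j\}$.

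\begin{lemma}\label{l:deg}
Suppose that $|N_j|=d$, $b_j\ne0$, and $J_{jk}\ne0$ for $k\in N_j$. Every nonzero function $H$ of $x_{B_j}$ with $\E[H(X)\mid X_{-j}]=0$ has degree greater than $d/2$.
\end{lemma}

By duality, a null response can match all local moments up to degree $d/2$. A similar moment threshold governs multi-reference alignment \citep{BNR}. To cover all local channels we use an orthogonality bound, as is common in local privacy \citep{DJW}. The difficulty here is that relabeling changes the design itself. We handle it by moving only a bounded number of sites at a time.

\subsection{Continuous Covariates}

Fix $\mu$ and $s\ge1/q$, and let $p=2s$. The covariates are independent pairs $(T_j,V_j)$. Here $V_j$ is uniform on $[-1,1]$, $T_j\in\{\pm1\}$, and $\E[T_j\mid V_j]=m(V_j)$ for a known function with $|m|<1$. In \eqref{lin}, take $\beta^TX=a_n\sum_jT_j$ with $a_n>0$. Call $a_n$ \emph{detectable} if some valid rules have $\PP(\cS\subset\hS)\to1$. Call it \emph{undetectable} if all valid rules have $\limsup_n\PP(\hS\ne\emptyset)\le2q$.

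\begin{theorem}\label{t:cont}
Parts (a)--(c) concern Gaussian input perturbation \eqref{input}.
\begin{enumerate}
\item[(a)] Unless $m$ agrees almost everywhere with a function meromorphic on $\mathbb C$, all post-release knockoffs are trivial at every $T_j$.
\item[(b)] If $m(v)=\tanh v$, then Algorithm \ref{alg} detects $a_n$ whenever $\sqrt n\,a_n\to\infty$.
\item[(c)] If $m(v)=v/\sqrt{1+v^2}$, there are $c,C>0$ such that $a_n\le n^{-C/\log\log n}$ is undetectable and $a_n\ge n^{-c/\log\log n}$ is detectable.
\item[(d)] With Laplace noise on $X$ and any $m\in C^2[-1,1]$, Algorithm \ref{alg} detects $a_n$ whenever $\sqrt n\,a_n\to\infty$.
\end{enumerate}
\end{theorem}

The functions in (b) and (c) are both real analytic, and they differ by less than $0.06$ on $[-1,1]$. Their rates differ because the first has only poles, while the second has branch points at $\pm\mathrm i$. This holds for every fixed $\mu$, hence for arbitrarily small noise. Part (a) builds on the fact that functions of a normal mean with an unbiased estimator are entire \citep{Stef}. Part (c) uses moment matching, as in \citet{CL}.

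\section{Discussions}\label{s:disc}

The order of knockoff generation and privatization matters. A curator who has the covariate model should generate knockoffs before the release. Otherwise exact inference remains possible for structured designs, at the costs above. For smooth continuous designs, Laplace noise supports analyses that Gaussian noise does not.

Several questions remain. For odd $d$, the exponents in Theorem \ref{t:ising} differ by one. We have not determined the optimal dependence on $s$ or $\mu$. The local lower bound does not cover interactive collection, which could learn the graph first. Finally, Algorithm \ref{alg} uses one balancing function per variable, and richer constructions would be needed for effects that average to zero.

\newpage
\appendix
\begin{center}{\Large\bf Supplement to ``Knockoff Inference after a Private Data Release''}\end{center}

\section{Proofs of Theorems}

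We use the following consequence of Pinsker's inequality:
\begin{equation}\label{pinsker}
\TV\Big(\bigotimes_iQ_i,\bigotimes_iQ_i'\Big)^2\le\frac12\sum_i\chi^2(Q_i'\|Q_i).
\end{equation}

\subsection{Proof of Theorem \ref{t:gen}}

\emph{Part (a).} Put $N=2^{p-s}$. Let $R_\sigma$ be the law of a record under $P_\sigma$ and \eqref{lin}. Let $R'_\sigma$ have the same design and a $\pm1$ response with mean $2\sum_j\beta_j\sigma_j(V)$, so that every $T_j$ is null. Given $V=v$, the two laws assign to $(t,y)$ the mass $2^{-s-1}\prod_k\{1+\sigma_k(v)t_k/2\}$, multiplied respectively by
\[
1+y\sum_j\beta_jt_j\qquad\text{and}\qquad1+2y\sum_j\beta_j\sigma_j(v).
\]
Take all $\sigma_j(v)$ independent and uniform. Both masses then have expectation $2^{-s-1}(1+y\sum_j\beta_jt_j)$. Let $\bar R$ be the law with uniform $V$ and this conditional mass. We claim that
\begin{equation}\label{hybrid}
\E_\sigma\TV\big(\mathcal M(R_\sigma^n),\mathcal M(\bar R^n)\big)\le\gamma\Big(\frac n{\sqrt N}+\frac{n^2}{2N}\Big),
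\end{equation}
and likewise for $R'_\sigma$.

Change the records one at a time. At step $i$, the earlier records follow $R_\sigma$, the later ones follow $\bar R$, and record $i$ changes from $\bar R$ to $R_\sigma$. By convexity of total variation, we may condition on the other $n-1$ records. Let $Q$ be the output law when record $i$ takes some fixed value. Let $\phi_{v,t,y}$ be the $Q$-density of the output when record $i$ equals $(v,t,y)$. By \eqref{chi}, $\|\phi_{v,t,y}-1\|_{L^2(Q)}\le\gamma$. The output density changes by $N^{-1}\sum_v\delta_v$, where
\[
\delta_v=\sum_{t,y}\{R_\sigma(t,y\mid v)-\bar R(t,y\mid v)\}(\phi_{v,t,y}-1),\qquad\|\delta_v\|_{L^2(Q)}\le2\gamma .
\]
At most $i-1$ values of $v$ occur in the earlier records. For all other $v$, the vectors $\sigma(v)$ remain independent and uniform after conditioning. The corresponding $\delta_v$ are independent and centered, so their sum has expected $L^2(Q)$ norm at most $2\gamma\sqrt N$. Step $i$ therefore contributes at most $\gamma\{\sqrt N+i-1\}/N$ in expected total variation. Summing proves \eqref{hybrid}. The proof for $R'_\sigma$ is identical.

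Since $n\le\sqrt N$, the triangle inequality gives a $\sigma$ with $\TV(\mathcal M(R_\sigma^n),\mathcal M((R'_\sigma)^n))\le3\gamma n/\sqrt N$. Apply Lemma \ref{l:imit}.

\emph{Part (b).} The $2^{p+1}$ counts of $(X,\sgn Y)$ have $\ell_2$ sensitivity $\sqrt2$. Release them with independent $N(0,2/\mu^2)$ noise, and call the results $\hat n(x,y)$. The statistic
\[
\Gamma_j=n^{-1}\sum_{x,y}\hat n(x,y)\{x_j-m_j(x)\}y
\]
has mean $\E[(X_j-m_j(X))\sgn Y]$, which vanishes for nulls. It is sub-Gaussian with variance proxy $\nu^2=4/n+2^{p+4}/(\mu n)^2$. Select $j$ if $|\Gamma_j|>t:=\nu\sqrt{2\log(2p/\eta)}$. With probability at least $1-\eta$, every $\Gamma_j$ is within $t$ of its mean. On that event no null is selected, and every $j$ whose mean exceeds $2t$ in magnitude is selected. As $\eta\le q$, the rule is valid.\qed

\subsection{Proof of Theorem \ref{t:fdr}}

\emph{Part (a).} Given $X$, the pair $(U,\widetilde U)$ is independent of $Y^*$. If $j$ is null, the law of $Y^*$ given $(X,U,\widetilde U)$ depends only on $X_{-j}$. By \eqref{swap}, the law of $(U,\widetilde U,Y^*)$ is then invariant under $\swap(j)$. If $j\in\mathcal T$, the same argument applies with $X$ in place of $X_{-j}$. The rows are independent, so \eqref{kf} applies.

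\emph{Part (b).} Let $h$ be an informative balancing function, scaled so that $|h|\le1$. Let $U_j=-\widetilde U_j$ be a sign with mean $h(Z)$, and set all other coordinates to zero. This sign is symmetric given $X_{-j}$ but not given $X$, as required.

Conversely, take any post-release knockoffs and any bounded $f$. By \eqref{swap},
\[
h(Z)=\E\big[f(U,\widetilde U)-f((U,\widetilde U)_{\swap(j)})\mid Z\big]
\]
is balancing for $j$. If no balancing function is informative, then $\E[h(Z)\mid X]=0$ for every $f$. This says that the knockoffs are trivial at $j$.

\emph{Part (c).} Condition on the chosen class. If it does not contain $j$, then $\epsilon_j=0$. Otherwise, given $X$, the signs in the class are independent, and the law of $\epsilon_k$ depends only on $X_{B_k}$. Since $j\notin B_k$ for the other members $k$, the law of $\epsilon_{-j}$ given $X$ depends only on $X_{-j}$. For any $f$, it follows that
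\[
\E[\epsilon_jf(\epsilon_{-j})\mid X_{-j}]=\E[h_j(Z)\mid X_{-j}]\;\E[f(\epsilon_{-j})\mid X_{-j}]=0 .
\]
So $\epsilon_j$ is a fair sign given $(\epsilon_{-j},X_{-j})$, which is \eqref{swap}. Given the rows in $I_1$, the $W_j$ are flip-sign statistics of the rows in $I_2$. Apply (a) conditionally.\qed

\subsection{Proof of Theorem \ref{t:pow}}
The variables $\epsilon_{ij}\sgn Y_i^*$ lie in $[-1,1]$ and have mean $w_j$, which is zero for nulls. Put $t=\min_{\cS}|w_j|/3$. By Hoeffding's inequality, with probability at least $1-\eta$ all $2p$ half-sample means are within $t$ of their expectations. Then the pilot signs are correct on $\cS$, so $W_j\ge2t$ on $\cS$, while $|W_j|\le t$ on $\cH$. At the threshold $\min_{\cS}W_j$, the ratio in \eqref{filter} equals $1/s\le q$. Hence $\cS\subset\hS$.\qed

\subsection{Proof of Theorem \ref{t:ising}(a)}
Put $D=\lfloor d/2\rfloor+1$.

\emph{Step 1: an imitating response.} Fix $j\in\cS$ and write $B=B_j$. Let $\mathcal P$ be the space of functions of $x_B$ of degree less than $D$. By Lemma \ref{l:deg}, the map $H\mapsto\bar H=\E[H\mid X_{-j}]$ is injective on $\mathcal P$. It depends continuously on the $d+1$ parameters at $j$, which range over a compact set. Hence $\|H\|_\infty\le C\|\bar H\|_\infty$ on $\mathcal P$.

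Fix $x_{B^c}$. All probabilities $P(x_B\mid x_{B^c})$ are at least $c$. So $\bar H\mapsto\E[X_jH\mid x_{B^c}]$ is a linear functional of norm at most $C$ on a subspace of $L^2(P(x_{N_j}\mid x_{B^c}))$. Let $g_j(\cdot,x_{B^c})$ be its Riesz representer in that subspace. Then $|g_j|\le C$ and
\begin{equation}\label{match}
\E[\{X_j-g_j(X)\}H(X)\mid X_{B^c}]=0\qquad(H\in\mathcal P).
\end{equation}
By the Markov property, $g_j$ depends only on sites at distance one or two from $j$. It therefore depends on no site of $\cS$. For $\|\beta\|_1\le c$, there is a $\pm1$ response with mean $\sum_{j\in\cS}\beta_jg_j(X)$. All of $\cS$ is null for this response.

Expand $\nu_j(x)=\{x_j-g_j(x)\}P(x)$ in the variables $x_B$:
\[
\nu_j=\sum_{A\subset B}\lambda_{j,A},\qquad\lambda_{j,A}(x)=2^{-|B|}x^A\,P(x_{B^c})\,\E[\{X_j-g_j(X)\}X^A\mid x_{B^c}].
\]
By \eqref{match}, only sets with $|A|\ge D$ contribute. Each $\lambda_{j,A}$ is odd in every coordinate of $A$. The ratio $\lambda_{j,A}/P$ is bounded by $C$, and depends only on sites within distance two of $j$.

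\emph{Step 2: reduction to a seminorm.} Let $K$ be the channel applied to one record, and let $\pi$ be a uniformly random permutation of the coordinates. For a function $\lambda$ on the cube, define
\[
Q_\pi=\tfrac12\sum_{x,y}P(x)K(\cdot\mid\pi x,y),\qquad K_\pi\lambda=\tfrac12\sum_{x,y}y\lambda(x)K(\cdot\mid\pi x,y),
\]
and the seminorm
\[
\|\lambda\|_*^2=\E_\pi\int\Big(\frac{dK_\pi\lambda}{dQ_\pi}\Big)^2dQ_\pi .
\]
Under \eqref{lin} relabeled by $\pi$, the law of the released record is at least $Q_\pi/2$. It differs from the law under the imitating response by $K_\pi\sum_j\beta_j\nu_j$. The expected chi-square divergence is thus at most $2\|\sum_j\beta_j\nu_j\|_*^2$. We show below that
\begin{equation}\label{key}
\|\lambda_{j,A}\|_*^2\le Cp^{-D}\qquad(|A|\ge D).
\end{equation}
The triangle inequality then bounds the expected divergence by $C\|\beta\|_1^2p^{-D}$, for each record's channel. By \eqref{pinsker}, some $\pi$ makes the two laws of the whole release differ by at most $C\|\beta\|_1\sqrt{n/p^D}$ in total variation. Lemma \ref{l:imit} gives the result. For \eqref{input}, relabeling only permutes the output, so this distance does not depend on $\pi$.

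\emph{Step 3: an orthogonal family.} Write $\lambda=\lambda_{j,A}$, and choose distinct $a_1,\dots,a_D\in A$. The sites at distance at least three from $j$ contain an independent set $F$ of size at least $(p-d^2-1)/(d+1)$. Split it into parts $F_1,\dots,F_D$, each of size at least $cp$. For $\mathbf k\in F_1\times\dots\times F_D$, let $\iota_{\mathbf k}$ exchange coordinates $a_i$ and $k_i$ for all $i$. Put
\[
\lambda_{\mathbf k}(x)=\lambda(\iota_{\mathbf k}x),\qquad
\psi_{\mathbf k}(x)=\frac{\lambda_{\mathbf k}(x)}{P(x)}=\frac{\lambda(\iota_{\mathbf k}x)}{P(\iota_{\mathbf k}x)}\cdot\frac{P(\iota_{\mathbf k}x)}{P(x)} .
\]
Only $2D$ sites move. Hence $c\le P(\iota_{\mathbf k}x)/P(x)\le C$ and $|\psi_{\mathbf k}|\le C$.

Let $k\in F$ not be an entry of $\mathbf k$. The first factor of $\psi_{\mathbf k}$ does not depend on $x_k$, by Step 1. Nor does the second, since $k$ is neither moved nor adjacent to a moved site. Now let $\mathbf k\ne\mathbf k'$, say $k_i\ne k_i'$. Then $k_i$ is not an entry of $\mathbf k'$. So $\psi_{\mathbf k'}$ does not depend on $x_{k_i}$, whereas $\lambda_{\mathbf k}$ is odd in $x_{k_i}$. Therefore
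\[
\E[\psi_{\mathbf k}(X)\psi_{\mathbf k'}(X)]=\sum_x\lambda_{\mathbf k}(x)\psi_{\mathbf k'}(x)=0 .
\]

\emph{Step 4: proof of \eqref{key}.} Fix $\pi$. Let $\phi_z(x,y)$ be the $Q_\pi$-density of $K(\cdot\mid\pi x,y)$ at $z$, and let $Y'$ be a fair sign independent of $X$. The $Q_\pi$-density of $K_\pi\lambda_{\mathbf k}$ at $z$ is $\E[Y'\psi_{\mathbf k}(X)\phi_z(X,Y')]$. By Bessel's inequality, the sum of its squares over $\mathbf k$ is at most $C\,\E\phi_z(X,Y')^2$. By \eqref{chi} and convexity of $\chi^2$, we have $\int\phi_z(x,y)^2dQ_\pi(z)\le e^{\mu^2}$ for all $(x,y)$. Consequently,
\[
\sum_{\mathbf k}\|\lambda_{\mathbf k}\|_*^2\le C .
\]
Finally, $\pi\iota_{\mathbf k}$ is also uniform, $K_{\pi\iota_{\mathbf k}}\lambda=K_\pi\lambda_{\mathbf k}$, and $Q_{\pi\iota_{\mathbf k}}\ge cQ_\pi$. So $\|\lambda\|_*^2\le C\|\lambda_{\mathbf k}\|_*^2$ for every $\mathbf k$. Averaging over the at least $(cp)^D$ values of $\mathbf k$ proves \eqref{key}.\qed

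\subsection{Proof of Theorem \ref{t:ising}(b)}
Now put $D=\lceil d/2\rceil+1\ge2$, and recall that $\rho\asymp p^{-1/2}$.

\emph{Balancing functions.} For $A\subset N_j$, write $\ell_A=\sum_{k\in A}J_{jk}x_k$, and let $\ell=b_j+\ell_{N_j}$. Then $P(x_j\mid x_{-j})\propto e^{x_j\ell}$. So $x_je^{-x_j\ell}$ has conditional mean zero, which is the identity behind interaction screening \citep{VMLC}. We lower its degree by multiplying by a function of $x_{-j}$. Split $N_j$ into sets $A,A'$ of size at most $\lceil d/2\rceil$, and put
\[
H_j(x)=x_je^{-x_j\ell}\,e^{\ell_A-\ell_{A'}}=\frac{1+x_j}2e^{-b_j-2\ell_{A'}}-\frac{1-x_j}2e^{b_j+2\ell_A}.
\]
The first form shows that $\E[H_j\mid X_{-j}]=0$ and $x_jH_j\ge c$. The second shows that $H_j$ has degree at most $D$. Regard $H_j$ as a multilinear polynomial, and let $\|H_j\|\le C$ be the sum of the absolute values of its coefficients. With $\widehat X=\sgn(Z)/\rho$, set
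\[
h_j(Z)=\rho^DH_j(\widehat X)/\|H_j\| .
\]
Then $|h_j|\le1$ and $\E[h_j(Z)\mid X]=\rho^DH_j(X)/\|H_j\|$, so $h_j$ is balancing. Take $\kappa\le d^2+1$. Since $\E[H_jX_k]=0$ for $k\ne j$,
\[
w_j=\frac{\rho^D\rho_0}{\kappa\|H_j\|}\,\beta_j\,\E[X_jH_j].
\]
For $j\in\cS$, this has the sign of $\beta_j$ and magnitude at least $ca\,p^{-D/2}$.

\emph{The pilot.} Let $\Sigma$ be the covariance matrix of $X$. For a unit vector $u$, a proper coloring gives an independent set $I$ with $\|u_I\|_2^2\ge1/(d+1)$. Given $X_{I^c}$, the coordinates in $I$ are independent with variances at least $c$. Hence $u^T\Sigma u\ge c$, and so $\|\Sigma^{-1}\|_2\le C$. The estimator
\[
\hat\beta=\frac1{\rho_0|I_1|}\sum_{i\in I_1}\Sigma^{-1}(\widehat X_i-\E X)\sgn Y_i^*
\]
is unbiased for $\beta$. Let $\omega$ be a column of $\Sigma^{-1}$. Given $X$, the variable $\omega^T(\widehat X-X)$ is sub-Gaussian with variance proxy $\|\omega\|_2^2/\rho^2\le Cp$. Also $|\omega^T(X-\E X)|\le C\sqrt p$. Thus each coordinate of each summand has sub-Gaussian norm at most $C\sqrt p$. With probability at least $1-\eta/2$,
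\[
\|\hat\beta-\beta\|_\infty\le t:=C\sqrt{p\log(p/\eta)/n}.
\]
Set $\hat\theta_j=\sgn(\hat\beta_j)\mathbf 1\{|\hat\beta_j|>t\}$. If $a>2t$, then on this event the pilot has exactly the support and signs of $\beta$. This proves the last assertion.

\emph{Selection.} Suppose that $n\ge Ca^{-2}p^D\log(s/\eta)$. Since $D\ge2$, this implies $a>2t$. Given a correct pilot, $W_j=0$ on $\cH$. By Hoeffding's inequality, $W_j>0$ on all of $\cS$ except with probability $s\exp(-cna^2p^{-D})\le\eta/2$. As $1/s\le q$, the filter then returns $\cS$.\qed

\subsection{Proof of Theorem \ref{t:cont}}
Constants may depend on $s$ and $\mu$. In (b) and (d), we use the zero balancing function for each $V_j$.

\emph{Part (a).} Let $h$ be balancing for $T_1$. Since $h$ is bounded, $H(x)=\E h(x+\tau\xi)$ extends to an entire function. Fix the other pairs. For $t=\pm1$ we can write $H=f_1(v)t+f_0(v)$, with $f_0,f_1$ entire. For almost every value of the other pairs, balancing gives $f_1m+f_0=0$ almost everywhere on $[-1,1]$. If $f_1\not\equiv0$ for one such value, then $m=-f_0/f_1$ almost everywhere. Otherwise $H(X)=0$ almost surely, and $h$ is not informative. Apply Theorem \ref{t:fdr}(b).

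\emph{Part (b).} Here $\PP(T=t\mid V=v)\propto e^{tv}$. Hence
\[
H(t,v)=te^{-tv-v^2/(4\tau^2)}=e^{\tau^2}\sum_{u=\pm1}\frac{u+t}2\,e^{-(v+2u\tau^2)^2/(4\tau^2)}
\]
satisfies $\E[H\mid V]=0$ and $\E[TH]>0$. We have $t=\E\sgn(t+\tau\xi)/\rho$ and $e^{-x^2/(4\tau^2)}=\sqrt2\,\E e^{-(x+\tau\xi)^2/(2\tau^2)}$. So $H$ is the conditional mean of a bounded function of the noisy pair. After scaling this function, $w_j\ge ca_n$. Apply Theorem \ref{t:pow} with $\eta\to0$ slowly.

\emph{Part (d).} Example \ref{e:lap} gives $w_j\ge ca_n\E[1-m(V)^2]$, where $c$ may also depend on $m$ and the noise scale. Apply Theorem \ref{t:pow} in the same way.

\emph{Part (c), lower bound.} We first show that, for polynomials $f_0,f_1$ of degree at most $L$, where $L\ge1$,
\begin{equation}\label{branch}
\sup_{[-1,1]}(|f_0|+|f_1|)\le C^L\delta,\qquad\delta:=\E|f_1(V)m(V)+f_0(V)|.
\end{equation}
Put $v=(w-w^{-1})/2$ and $r=(w+w^{-1})/2$, so that $r^2=1+v^2$. As $w$ runs over $I=[\sqrt2-1,\sqrt2+1]$, the variable $v$ runs over $[-1,1]$ with derivative at least $1/2$, and $m(v)=v/r$. The function
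\[
G(w)=w^{L+1}\{f_1(v)v+f_0(v)r\}
\]
is a polynomial of degree at most $2L+2$, and $\int_I|G|\le C^L\delta$. Expand $G$ in the Legendre polynomials shifted to $I$. The $k$th coefficient is at most $(k+1)\int_I|G|$ in magnitude, and the $k$th polynomial is bounded by $C^k$ on $[-3,3]$. Hence $|G|\le C^L\delta$ on $I\cup(-I)$.

The map $w\mapsto-1/w$ sends $I$ to $-I$, fixes $v$, and negates $r$. Therefore $|f_1(v)v\pm f_0(v)\sqrt{1+v^2}|\le C^L\delta$ on $[-1,1]$, for both signs. This bounds $f_0$ and $vf_1$. Markov's inequality for polynomials gives $\sup|f_1|\le\sup|(vf_1)'|\le(L+1)^2\sup|vf_1|$, which proves \eqref{branch}.

For $t=\pm1$, a polynomial $H(t,v)$ of degree at most $L$ has the form $f_1(v)t+f_0(v)$, and $\E[H\mid V]=f_1m+f_0$. By \eqref{branch}, the functional $\E[H\mid V]\mapsto\E[TH]$ is well defined, and its norm on this subspace of $L^1$ is at most $\Lambda:=C_0^L$ for a constant $C_0\ge1$. The Hahn--Banach theorem gives a function $g$ with $|g|\le\Lambda$ such that $f=T-g(V)$ is orthogonal to all these polynomials. If $sa_n\Lambda\le1$, there is a $\pm1$ response with mean $a_n\sum_jg(V_j)$. Every $T_j$ is null for it.

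For the next calculation, let $X=(T,V)$ be one pair, $Z$ its noisy version, and $(X',f')$ an independent copy of $(X,f)$. The density of $N(x,\tau^2I)$ relative to $Q=N(0,\tau^2I)$ is $\phi_x(z)=\exp\{z^Tx/\tau^2-\|x\|_2^2/(2\tau^2)\}$. Since $\E X=0$ and $\|X\|_2^2\le2$, Jensen's inequality gives $\E\phi_X(z)\ge e^{-1/\tau^2}$. Also $\int\phi_x\phi_{x'}\,dQ=e^{x^Tx'/\tau^2}$. By the orthogonality of $f$,
\[
\E\big(\E[f\mid Z]\big)^2=\int\frac{(\E f\phi_X)^2}{\E\phi_X}\,dQ\le e^{1/\tau^2}\sum_{k>L}\frac{\E[ff'(X^TX')^k]}{k!\,\tau^{2k}}\le(1+\Lambda)^2\frac{C^L}{L!}.
\]

We may reveal $Y$ itself to the analyst, as this only increases the divergence. Two signs with means $u'$ and $u$, where $|u|\le1/2$, have chi-square divergence $(u'-u)^2/(1-u^2)\le\frac43(u'-u)^2$. The divergence for one released record is thus at most $\frac43(sa_n)^2(1+\Lambda)^2C^L/L!\le6C^L/L!$. Take $L=\lceil2\log n/\log\log n\rceil$. Then $nC^L/L!=n^{-1+o(1)}$, and $a_n\le n^{-C/\log\log n}$ ensures $sa_n\Lambda\le1$ for large $C$ and $n$. Now apply \eqref{pinsker} and Lemma \ref{l:imit}.

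\emph{Part (c), upper bound.} The binomial series gives
\[
m(v)=\frac v{\sqrt2}\sum_{k\ge0}c_k\Big(\frac{1-v^2}2\Big)^k,\qquad0<c_k\le1 .
\]
Let $m_L$ be the sum of the first $L$ terms. Then $|m-m_L|\le e_L:=2^{1-L}$ on $[-1,1]$. The degree of $m_L$ is less than $2L$, and the absolute values of its coefficients sum to at most $L$.

Put $\hat m(z)=\E\,m_L(z+\mathrm i\tau\xi')$, with $\xi'$ standard normal. This is a real polynomial. Since $\E(\xi+\mathrm i\xi')^k=0$ for $k\ge1$, we have $\E\hat m(v+\tau\xi)=m_L(v)$. Gaussian moment bounds give $\E\hat m(v+\tau\xi)^2\le(CL)^{2L}$ for $|v|\le1$. With $L=\lfloor\log n/(4\log\log n)\rfloor$, this is at most $\sqrt n$ for large $n$.

Let $\Gamma_j$ be the sample mean of $\{Z_{T_j}-\hat m(Z_{V_j})\}\sgn Y^*$, and select $T_j$ if $\Gamma_j>2e_L$. Under every response law, Chebyshev's inequality gives
\[
\PP\big(\max_j|\Gamma_j-\E\Gamma_j|>e_L\big)\le C4^Ln^{-1/2}\to0 .
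\]
If $T_j$ is null, then $|\E\Gamma_j|\le e_L$. So the rule is valid for all large $n$, and for the remaining $n$ we select nothing. Under \eqref{lin}, $\E\Gamma_j\ge\rho_0a_n\E[1-m(V)^2]-e_L$. If $a_n\ge n^{-1/(6\log\log n)}$, then $a_n/e_L\to\infty$, and all $T_j$ are selected with probability tending to one.\qed

\section{Proofs of Lemmas}

\subsection{Proof of Lemma \ref{l:imit}}
Let $\cS$ be the relevant set under $Q$. Put $f=|\hS\setminus\cS|/(1\vee|\hS|)$ and $f'=|\hS\cap\cS|/(1\vee|\hS|)$, so that $f+f'=\mathbf 1\{\hS\ne\emptyset\}$. Validity gives $\E_Qf\le q$ and $\E_{Q'}f'\le q$. Since $0\le f'\le1$, we have $\E_Qf'\le q+\TV(Q,Q')$.\qed

\subsection{Proof of Lemma \ref{l:deg}}
Write $N=N_j$, $b=b_j$ and $\ell_A=\sum_{k\in A}J_{jk}x_k$. Let $f_\pm$ be the restrictions of $H$ to $x_j=\pm1$. The condition $\E[H\mid X_{-j}]=0$ reads $f_-=-e^{2b+2\ell_N}f_+$. For $A\subset N$,
\[
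e^{\pm2\ell_A}=(\pm1)^{|A|}\Big(\prod_{k\in A}\sinh2J_{jk}\Big)x^A+\text{terms in proper subsets of }A,
\]
and the leading coefficient is nonzero. For each choice of sign, these functions therefore form a basis. In either basis, the degree of a function is the largest $|A|$ with a nonzero coefficient. Write
\[
f_+=\sum_Ac_Ae^{-2\ell_A},\qquad\text{so that}\qquad f_-=-e^{2b}\sum_Ac_Ae^{2\ell_{N\setminus A}} .
\]

Suppose that $H$ has degree at most $d/2$. Then so do $f_+$ and $f_-$. Hence $c_A\ne0$ forces both $|A|\le d/2$ and $d-|A|\le d/2$, that is, $|A|=d/2$. If $d$ is odd, this gives $H=0$.

If $d$ is even, use $H=\frac12(f_++f_-)+\frac12x_j(f_+-f_-)$. It shows that $f_+-f_-$ has degree less than $d/2$. For $|A|=d/2$, the coefficients of $x^A$ in $f_+$ and $f_-$ must then agree, which gives $|c_A|=e^{2b}|c_{N\setminus A}|$. Applying this twice gives $|c_A|=e^{4b}|c_A|$. Since $b\ne0$, every $c_A$ vanishes, and $H=0$.\qed

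\end{document}
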